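# Monotone Substitutes in K-Convex Composition

Claude

*Autonomous unpublished manuscript*

A composition $g\circ f$ of a $K$-convex function $f$ and an $L$-convex function $g$ is $L$-convex under a condition of Pennanen, which requires monotonicity of $g$ only at points of the range of $f$. A real-valued $g$ satisfying this condition can be replaced by a globally monotone convex function without changing the composition. This paper determines how far that reduction extends to everywhere defined vector-valued $g$ in finite dimensions, when $K$ and $L$ are closed and pointed and $L$ has nonempty interior. If the range of $f$ is convex with nonempty interior, the reduction holds for all $g$ exactly when $L$ is simplicial or the closed range has a least element property. We also characterize the enlargements of $L$ that restore the reduction for all $f$ and $g$. For the cone of positive semidefinite Hermitian matrices of order $n\ge2$, the optimal dilation of the base about its center is $n+1$. For the circular cone in $\mathbb R\times\mathbb R^d$ it is $d$.

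## 1. Introduction

Let $X$, $U$ and $V$ be Euclidean spaces. As in Pennanen [10], a convex cone $K\subset U$ plays the part of $\mathbb R_-$, so that $u_1\le_K u_2$ means $u_1-u_2\in K$. A function $f$ from $X$ to $U$ is *$K$-convex* if its domain is convex and it satisfies Jensen's inequality in this order. Let $g:U\to V$ be $L$-convex. The usual way to prove that $g\circ f$ is $L$-convex is to check that $g$ preserves order. By [10, Lemma 7.1], it suffices that

$$r\in\operatorname{rge}f,\quad r\le_K u\quad\Longrightarrow\quad g(r)\le_L g(u).\tag{$\mathcal C$}$$

The chain rules for recession mappings and $K$-Jacobians in [10, Section 7] rest on this condition.

For real-valued $g$, condition $(\mathcal C)$ produces no new composite functions. As observed in [10], the function

$$g_K(u)=\inf_{k\in K}g(u-k)$$

is then convex and order preserving, and $g_K\circ f=g\circ f$. The condition and this hull have been studied further, for scalar outer functions, by Burke, Hoheisel and Nguyen [2], Gissler and Hoheisel [4, Section 5.3] and Vielma [12, Section 4]. For vector-valued $g$, the mapping $u\mapsto g(u-K)-L$ is still graph-convex, but its values need not have infima. This leaves the possibility that some other $L$-convex order preserving function $h$ satisfies $h\circ f=g\circ f$. We call such an $h$ a *substitute* for $g$. To our knowledge, the existence of substitutes has not been examined before.

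We give two answers, for closed pointed cones $K$ and $L$ with $\operatorname{int}L\neq\emptyset$. The first concerns a fixed $f$ whose range is convex with nonempty interior. If $L$ is simplicial, substitutes can be formed one component at a time. For every other $L$, they exist for all $g$ satisfying $(\mathcal C)$ if and only if each nonempty set $\{r\in\operatorname{cl}\operatorname{rge}f\mid u\le_K r\}$ has a least element (Theorem 5.2). The criterion does not depend on $L$, and it separates the examples of [10, Section 9]. It holds for the eigenvalue function and fails for the inverse of a positive definite matrix of order at least two. We do not classify individual functions with nonconvex range.

The second answer is a sharp lower bound on the cost of insisting on monotonicity. Allow $h$ to be convex and order preserving only with respect to a larger closed pointed cone $L'$. Such an $h$ exists for all $f$ and $g$ if and only if the identity from $(V,L)$ to $(V,L')$ factors through an orthant by order preserving linear mappings (Theorem 6.1). In the worst case, therefore, no construction does better than applying the scalar hull to finitely many scalarizations. The counterexamples behind both theorems can be taken piecewise affine or $C^\infty$, and they exclude approximate substitutes as well.

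The lattice property is known to be necessary for the vector-valued Hahn–Banach theorem; see Ioffe [6]. Our obstruction is nonlinear, since an affine $g$ satisfying $(\mathcal C)$ is its own substitute. Tests for monotonicity of a given convex operator are found in Niculescu and Olteanu [9]. For polyhedra in the coordinatewise order, the relation between least elements and inequalities with at most one positive coefficient goes back to Cottle and Veinott [3]. In Section 6 we linearize a nonlinear factorization by averaging its derivative, an idea from the theory of Lipschitz retractions; see Lindenstrauss [8].

Section 2 fixes the terminology and gives a small example. Section 3 describes two constructions of substitutes, and Section 4 a general obstruction. The main theorems are proved in Sections 5 and 6, and applied to Hermitian matrices in Section 7.

## 2. Preliminaries

Throughout, $K\subset U$ is a closed pointed convex cone, and $L\subset L'$ are *proper* cones in $V$, that is, closed pointed convex cones with nonempty interior. A proper cone is *simplicial* if it is generated by a basis. The polar $K^*$ consists of the linear functionals that are nondecreasing for $\le_K$. It has nonempty interior, and order intervals are compact. Since $L^*$ contains a basis, an $L$-convex function defined on all of $U$ is continuous.

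The function $f$ is $K$-convex with nonempty domain, and $R=\operatorname{rge}f$. An $L$-convex function $g$ is *admissible* if $\operatorname{dom}g=U$ and $(\mathcal C)$ holds. An $L'$-convex function $h$ is *monotone* if

$$u\in\operatorname{dom}h,\quad u'\le_K u\quad\Longrightarrow\quad u'\in\operatorname{dom}h,\quad h(u')\le_{L'}h(u).$$

In the notation of [10], this reads $K\subset\operatorname{rc}_{L'}h$. An *$L'$-substitute* for $g$ is a monotone $L'$-convex function $h$ with $R\subset\operatorname{dom}h$ and $h=g$ on $R$. We say that $(\mathcal C)$ is *reducible* for $(f,K,L)$ if every admissible function has an $L$-substitute.

By [10, Lemma 6.1], there is a smallest closed convex cone $K_f$ for which $f$ is convex, and its polar is $\{u^*\mid\langle u^*,f\rangle\text{ is convex}\}$. A counterexample with $K=K_f$ thus cannot be repaired by choosing another closed cone in $U$.

**Lemma 2.1.** *If an $L$-convex function $h$ agrees with an affine function $A$ on a nonempty open set, then $A(u)\le_L h(u)$ for all $u\in\operatorname{dom}h$.*

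**Proof.** For $r$ in the open set and small $t>0$,
$$(1-t)A(r)+tA(u)=h((1-t)r+tu)\le_L(1-t)A(r)+th(u).\qquad\square$$

**Lemma 2.2.** *Let $\Omega_1\subset\Omega_2\subset\cdots$ be nonempty open convex sets with union $\Omega$, and let $h_k$ be monotone $L$-convex functions with $\Omega_k\subset\operatorname{dom}h_k$. If $h_k$ converges pointwise on $\Omega$, then a subsequence converges pointwise on $\Omega+K$ to a monotone $L$-convex function.*

**Proof.** Let $v^*\in L^*$ and $u\le_K r\in\Omega$. For large $k$, the numbers $\langle v^*,h_k(u)\rangle$ are bounded above by monotonicity. They are bounded below by Jensen's inequality at a point $(1-t)r+tu\in\Omega$ with $0<t<1$. Apply [11, Theorem 10.9] on each of the open convex sets $\Omega_j+K$, for $v^*$ in a basis contained in $L^*$, and take a diagonal subsequence. Convexity and monotonicity pass to the limit because $L$ is closed. $\square$

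The following example shows the obstruction in its simplest form. We write $t_+=\max\{t,0\}$.

**Example 2.3.** Let $K=\mathbb R^2_-$, let $L$ be the cone of negative semidefinite real symmetric $2\times2$ matrices, and define

$$f(t)=(\max\{t,2t-1\},\ \max\{-t,-2t-1\}),$$

$$g(u)=u_2\begin{pmatrix}1&2\\2&2\end{pmatrix}+\begin{pmatrix}(2u_1+u_2)_+&0\\0&(u_1+2u_2)_+\end{pmatrix}.$$

Then $K=K_f$ and $g$ is $L$-convex. For $r\in R$ we have $r_1+r_2\ge0$, so one of $2r_1+r_2$ and $r_1+2r_2$ is nonnegative. For $p\in\mathbb R^2_+$, the matrix $g(r+p)-g(r)$ accordingly dominates one of

$$p_2\begin{pmatrix}2&2\\2&2\end{pmatrix},\qquad p_2\begin{pmatrix}1&2\\2&4\end{pmatrix}.$$

Both are positive semidefinite, so $g$ is admissible.

Suppose that $h$ is an $L$-substitute. On $f([-2,0])$ we have $h_{11}(u)=u_2$. On the triangle with vertices $f(-2)$, $f(-1)$, $f(0)$, convexity gives $h_{11}(u)\le u_2$. Monotonicity gives the reverse inequality, since each point of the triangle lies horizontally to the right of a point of $f([-2,0])$. By Lemma 2.1, $h_{11}(u)\ge u_2$ on $\operatorname{dom}h$. The arc $f([0,2])$ gives $h_{22}(u)\ge2u_2$ in the same way.

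Thus $Z=h(-1,0)$ has nonnegative diagonal. Since $Z\le_L g(f(0))=0$, we get $Z=0$. But also

$$Z\le_L g(f(-1))=\begin{pmatrix}1&2\\2&3\end{pmatrix},$$

and this matrix has determinant $-1$. Hence $g$ has no $L$-substitute.

## 3. Existence of substitutes

The first construction uses only the cones in $V$. Consider the condition that there are finitely many $v_i^*\in L^*$ and $w_i\in-L'$ such that

$$v=\sum_i\langle v_i^*,v\rangle w_i\qquad\forall v\in V.\tag{$\mathcal F$}$$

It holds with $L'=L$ if $L$ is simplicial.

**Lemma 3.1.** *If $(\mathcal F)$ holds, then every admissible $g$ has an $L'$-substitute.*

**Proof.** The hull $\langle v_i^*,g\rangle_K$ is convex and nondecreasing, is majorized by $\langle v_i^*,g\rangle$, and agrees with it on $R$ by $(\mathcal C)$. It is therefore finite everywhere [11, Theorem 7.2]. Take $h=\sum_i\langle v_i^*,g\rangle_K\,w_i$. $\square$

The second construction uses only the geometry in $U$. A convex set $C\subset U$ has the *least element property* if, for every $u\in C+K$, the set $\{r\in C\mid u\le_K r\}$ has a least element $\pi(u)$.

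**Lemma 3.2.** *Let $C\supset R$ be convex with the least element property. If $g:U\to V$ is $L$-convex and satisfies $(\mathcal C)$ with $C$ in place of $R$, then $g\circ\pi$ is an $L$-substitute for $g$.*

**Proof.** The mapping $\pi:C+K\to C$ preserves order and fixes $C$. It is $K$-convex, because a convex combination of $\pi(u_1)$ and $\pi(u_2)$ belongs to $C$ and majorizes the same combination of $u_1$ and $u_2$. Hence $g\circ\pi$ is $L$-convex by [10, Lemma 7.1], and it is monotone by $(\mathcal C)$. $\square$

## 4. Tangent cones of the range

Both converses come from one family of admissible functions. These are almost linear on the range, but they have several different slopes on thin sets near its boundary. By Lemma 2.1, a substitute must majorize all the corresponding affine functions at once.

**Proposition 4.1.** *Let $R$ be convex with nonempty interior, and suppose that the tangent cone $T$ of $\operatorname{cl}R$ at one of its points contains a line. For $j=1,\dots,m$, let $q_j\in-L$ and let $\nu_j$ be a linear functional that is nonnegative on $T$. Let $A:U\to V$ be linear, and assume that $A$ and all the mappings*
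$$A_ju=Au-\langle\nu_j,u\rangle q_j$$
*take $K$ into $L$. If every piecewise affine admissible function has an $L'$-substitute, then there is a monotone $L'$-convex function $h$ on $\operatorname{int}T+K$ such that*

$$h=A\ \text{ on }\operatorname{int}T,\qquad A_j\le_{L'}h\ \text{ on }\operatorname{int}T+K\quad(j=1,\dots,m).$$

**Proof.** After a translation, the point is the origin. The sets $t\operatorname{int}R$ then increase to $\operatorname{int}T$ as $t\to\infty$. Choose $d\ne0$ with $\pm d\in T$, so that $\langle\nu_j,d\rangle=0$ for all $j$. Choose $s$ with $\langle s,d\rangle=1$, and $\ell\in\operatorname{int}K^*$ with $\langle\ell,p\rangle\ge|\langle s,p\rangle|$ for $p\in-K$. For $\varepsilon>0$, define

$$\varphi_j(u)=\max\bigl\{-\langle\nu_j,u\rangle,\ \varepsilon(|\langle s,u\rangle-3j|-1)\bigr\},$$

$$g_\varepsilon(u)=Au+\sum_{j=1}^m\bigl(\varphi_j(u)+\varepsilon\langle\ell,u\rangle\bigr)q_j.$$

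This function is piecewise affine and $L$-convex.

Let $r\in T$ and $p\in-K$. If the second term attains the maximum in $\varphi_j(r)$, then
$$\varphi_j(r+p)-\varphi_j(r)\ge-\varepsilon\langle\ell,p\rangle.$$
Otherwise this difference is at least $-\langle\nu_j,p\rangle$. The latter case requires $|\langle s,r\rangle-3j|<1$, so it occurs for at most one $j$. Consequently, $g_\varepsilon(r+p)-g_\varepsilon(r)$ majorizes $Ap$ or one of the vectors $A_jp$, and it belongs to $-L$. Since $tR\subset T$, the function $g_\varepsilon(t\,\cdot)$ is admissible for every $t>0$. Rescaling its substitute, we obtain a monotone $L'$-convex function $h_{\varepsilon,t}$ that equals $g_\varepsilon$ on $t\operatorname{int}R$.

Near the point $3jd$, the first term is the maximum in $\varphi_j$, and the second is the maximum in every other $\varphi_i$. Thus $g_\varepsilon=A_j+\varepsilon B_j$ on an open neighborhood of $3jd$, where $B_j$ is affine and independent of $\varepsilon$. As $3jd\in T$, this neighborhood meets $t\operatorname{int}R$ when $t$ is large. For such $t$, Lemma 2.1 gives

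$$A_j+\varepsilon B_j\le_{L'}h_{\varepsilon,t}\quad\text{on }\operatorname{dom}h_{\varepsilon,t}.\tag{4.1}$$

On $T$ we have $-\varepsilon\le\varphi_j(u)\le\varepsilon|\langle s,u\rangle-3j|$, so $g_\varepsilon\to A$ there as $\varepsilon\to0$. Take $\varepsilon_k=1/k$ and $t_k\uparrow\infty$ such that (4.1) holds for all $j$. Lemma 2.2, applied to $L'$ with $\Omega_k=t_k\operatorname{int}R$, gives $h$. $\square$

The proof uses the agreement of a function with its substitute only on $\operatorname{int}R$. By Lemma 2.2, the functions that agree on $\operatorname{int}R$ with a monotone $L'$-convex function form a class closed under pointwise convergence on $\operatorname{int}R$. Hence, if no $h$ as in the proposition exists, then for some $g=g_\varepsilon(t\,\cdot)$ the composition $g\circ f$ is not even a pointwise limit of functions $h_k\circ f$ with $h_k$ monotone and $L'$-convex.

The averages $\int g(\cdot+r)\rho(r)\,dr$, where $\rho$ is a smooth probability density with compact support in $T$, are admissible. They converge to $g$ as the support shrinks to the origin, so one of them is a $C^\infty$ counterexample with the same property. These remarks apply to all the counterexamples below.

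## 5. Least elements

The following lemma provides the data for Proposition 4.1 when the tangent cone is a half-space.

**Lemma 5.1.** *Assume that $L$ is not simplicial and that $\nu$ is positive on two distinct extreme rays of $-K$. Let $\Sigma=\{p\in-K\mid\langle\nu,p\rangle=1\}$. Then there is a linear $A:U\to V$ with $A(K)\subset L$ such that*
$$N=\{q\in V\mid 0\le_Lq\le_LAp\ \ \forall p\in\Sigma\}$$
*has no greatest element.*

**Proof.** For $\ell\in\operatorname{int}K^*$, put $\sigma(\ell)=\min_{p\in\Sigma}\langle\ell,p\rangle$. The minimum is attained, and $\sigma$ is positive, concave, continuous and positively homogeneous.

We claim that $\sigma$ is not affine. Otherwise $\sigma=\langle\cdot,\bar p\rangle$ for some $\bar p$, and $\bar p\le_Kp$ for all $p\in\Sigma$. A minimizer $p$ satisfies $\langle\ell,p-\bar p\rangle=0$, so $\bar p=p\in\Sigma$. If $p\in\Sigma$ lies on an extreme ray of $-K$, then $0\le_K\bar p\le_Kp$ forces $p=\bar p$. There are two such points, which proves the claim. By connectedness, there is an $\bar\ell\in\operatorname{int}K^*$ such that $\sigma$ is affine on no neighborhood of $\bar\ell$.

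Fix $e\in-\operatorname{int}L$, and let $B=\{v^*\in L^*\mid\langle v^*,e\rangle=1\}$. This compact convex set is not a simplex, so it has a minimal linearly dependent family of extreme points $v_1^*,\dots,v_k^*$. Write $\sum_ic_iv_i^*=0$ with all $c_i\ne0$. Evaluation at $e$ gives $\sum_ic_i=0$. Since no extreme point is a convex combination of the others, at least two coefficients are positive, say $c_1$ and $c_2$. By minimality, there is a $b\in V$ with

$$\langle v_1^*,b\rangle=1/c_1,\qquad\langle v_2^*,b\rangle=-1/c_2,\qquad\langle v_i^*,b\rangle=0\quad(i\ge3).$$

Every neighborhood of $\bar\ell$ contains a segment on which $\sigma$ is not affine. Write its endpoints as $\ell_0+\ell_1/c_1$ and $\ell_0-\ell_1/c_2$. By concavity,

$$c_1\sigma(\ell_0+\ell_1/c_1)+c_2\sigma(\ell_0-\ell_1/c_2)<(c_1+c_2)\sigma(\ell_0).\tag{5.1}$$

Define $Au=\langle\ell_0,u\rangle e+\langle\ell_1,u\rangle b$. If the neighborhood is small enough, then
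$$A^*v^*=\ell_0+\langle v^*,b\rangle\ell_1\in\operatorname{int}K^*\qquad\forall v^*\in B,$$
and hence $A(K)\subset L$. The function $\psi=\sigma\circ A^*$ is positive and continuous on $B$, and (5.1) says that $\sum_ic_i\psi(v_i^*)<0$. A vector $q$ is a lower bound of $A(\Sigma)$ if and only if $\langle\cdot,q\rangle\le\psi$ on $B$.

Suppose that $N$ has a greatest element $\bar q$. Small positive multiples of $e$ belong to $N$, so $\bar q\in-\operatorname{int}L$. If $q$ is any lower bound of $A(\Sigma)$, then $\bar q+t(q-\bar q)\in N$ for small $t>0$, whence $q\le_L\bar q$. Thus $\langle\cdot,\bar q\rangle$ is the supremum of all affine minorants of $\psi$ on $B$, that is, the convex envelope of $\psi$. A continuous function on a compact convex set agrees with its convex envelope at the extreme points. Therefore
$$\sum_ic_i\psi(v_i^*)=\sum_ic_i\langle v_i^*,\bar q\rangle=0,$$
a contradiction. $\square$

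A *regular inner normal* of a closed convex set with nonempty interior is a nonzero inward normal at a boundary point where the supporting hyperplane is unique.

**Theorem 5.2.** *Let $K$ be closed and pointed, and let $f$ be a $K$-convex function whose range $R$ is convex with nonempty interior. The following are equivalent.*

(i) *$(\mathcal C)$ is reducible for $(f,K,L)$ for some proper nonsimplicial cone $L$.*

(ii) *$(\mathcal C)$ is reducible for $(f,K,L)$ for every proper cone $L$ in every space $V$.*

(iii) *$\operatorname{cl}R$ has the least element property.*

(iv) *Every regular inner normal of $\operatorname{cl}R$ is positive on at most one extreme ray of $-K$.*

*If these conditions fail, then for every proper nonsimplicial $L$ there is a piecewise affine admissible function without an $L$-substitute.*

**Proof.** Put $C=\operatorname{cl}R$. By continuity, an admissible function satisfies $(\mathcal C)$ on $C$, so (iii) implies (ii) by Lemma 3.2. Clearly (ii) implies (i).

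Assume (iv), let $u\in C+K$, and put $F=\{r\in C\mid u\le_Kr\}$. The set
$$Z=\{z\mid u\le_Kz\le_Kr\ \ \forall r\in F\}$$
is nonempty and compact. Let $z$ maximize a functional from $\operatorname{int}K^*$ over $Z$. If $z\notin C$, then by [11, Theorem 18.8] there are a regular inner normal $\nu$ and a $\delta>0$ with $\langle\nu,r-z\rangle\ge\delta$ for all $r\in C$.

For $r\in F$, the vector $r-z$ is a sum of vectors on extreme rays of $-K$. Thus $\nu$ is positive on some extreme ray, which is unique by (iv). Let $p$ be the point of this ray with $\langle\nu,p\rangle=1$. The coefficient of $p$ in each such sum is at least $\delta$. Hence $z+\delta p\in Z$, contrary to the choice of $z$. So $z\in C$, and $z$ is the least element of $F$. This proves (iii).

Finally, let (iv) fail for a normal $\nu$, and let $L$ be nonsimplicial. The corresponding tangent cone is $T=\{u\mid\langle\nu,u\rangle\ge0\}$. It contains a line since $\dim U\ge2$, and $\operatorname{int}T+K=U$. Take $A$ and $N$ from Lemma 5.1. The nonempty compact set $N$ has a maximal element $q_1$, and it contains a $q_2\not\le_Lq_1$.

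For $j=1,2$ and $p\in-K$, we have $Ap-\langle\nu,p\rangle q_j\in-L$. This follows from the definition of $N$ if $\langle\nu,p\rangle>0$, and from $Ap,q_j\in-L$ otherwise. If every piecewise affine admissible function had an $L$-substitute, Proposition 4.1 would therefore give a function $h$, with $\nu_1=\nu_2=\nu$ and $L'=L$.

Choose $u$ with $\langle\nu,u\rangle=-1$, and put $q=h(u)-Au$. Then $q_1,q_2\le_Lq$. For $p\in\Sigma$ and $t>1$,
$$h(u)\le_Lh(u+tp)=Au+tAp.$$
Letting $t\downarrow1$, we get $q\in N$. Maximality gives $q=q_1$, so $q_2\le_Lq_1$, a contradiction. This proves the last assertion, and with it that (i) implies (iv). $\square$

The theorem also identifies the pairs of cones for which $(\mathcal C)$ never gives anything new. No assumption on the range is needed here.

**Corollary 5.3.** *Let $K$ be closed and pointed, and let $L$ be proper. Then $(\mathcal C)$ is reducible for $(f,K,L)$ for every $K$-convex $f$ if and only if $\dim K\le1$ or $L$ is simplicial. Otherwise there is a counterexample with $K=K_f$.*

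**Proof.** The simplicial case is Lemma 3.1, and $K=\{0\}$ is trivial. Let $-K$ be the ray through $p$, and let $g$ be admissible. For $r\in R$, the $L$-convex function $t\mapsto g(r+tp)$ on $\mathbb R_+$ has its least value at $0$, so it is nondecreasing. Thus $(\mathcal C)$ holds on $C=\operatorname{cl}(R-K)$, which is convex because $f$ is $K$-convex. Nonempty closed subsets of a half-line have least elements, so Lemma 3.2 applies.

If $\dim K\ge2$, take $\nu\in\operatorname{int}K^*$ and a sequence $(p_i)$ dense among the unit vectors of $-K$. Define
$$f(u,t)=u+\sum_{i\ge1}(t-i)_+p_i\qquad(\langle\nu,u\rangle\ge0,\ t\in\mathbb R).$$
Then $K_f=K$, and $R$ is the half-space with inner normal $\nu$. Condition (iv) of Theorem 5.2 fails. $\square$

## 6. Enlarged cones

We now show that Lemma 3.1 cannot be improved, even when $U$ has the coordinatewise order.

**Theorem 6.1.** *For proper cones $L\subset L'$ in $V$, the following are equivalent.*

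(i) *For every space $U$, every closed pointed $K\subset U$ and every $K$-convex $f$, each admissible function has an $L'$-substitute.*

(ii) *Each piecewise affine admissible function has an $L'$-substitute whenever the components of $f$ are convex quadratic polynomials, $K=K_f$ is the nonpositive orthant, and $R$ is a polyhedral cone with nonempty interior.*

(iii) *Condition $(\mathcal F)$ holds.*

**Proof.** By Lemma 3.1, it suffices to show that (ii) implies (iii). Fix a closed ball $D\subset-\operatorname{int}L$ of positive radius, and let $0<\delta<1$. By compactness, there are $q_1,\dots,q_m\in D$ such that every $v\in D$ satisfies

$$(1-\delta)q_i\le_Lv\le_L(1+\delta)q_i\tag{6.1}$$

for some $i$. Define $\tau:V\to\mathbb R^m$ by
$$\tau_j(v)=\max\{t\mid tq_j\le_Lv\}.$$
Each $\tau_j$ is finite, concave, positively homogeneous and nondecreasing for $\le_L$. Let $\Theta$ be the $m\times m$ matrix with columns $\tau(q_i)$. Its entries are nonnegative.

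Let $U=\mathbb R^m\times\mathbb R^m$ and $K=\mathbb R^{2m}_-$. With squares taken componentwise, put

$$f(x,y,z)=(y^2-\Theta x,\ z^2+x),\qquad x,y,z\in\mathbb R^m.$$

A scalarization of $f$ is convex exactly when all its weights are nonnegative, so $K_f=K$. The range is
$$R=\{(a,b)\mid a+\Theta b\in\mathbb R^m_+\}.$$
This cone contains a line and is its own tangent cone at the origin. Also $\operatorname{int}R+K=U$. Define

$$A(a,b)=\sum_i(a_i+b_i)q_i,\qquad\langle\nu_j,(a,b)\rangle=(a+\Theta b)_j.$$

Then $A$ takes $K$ into $L$, and so does

$$A_j(a,b)=\sum_{i\ne j}a_iq_i+\sum_ib_i\bigl(q_i-\tau_j(q_i)q_j\bigr).$$

By (ii), Proposition 4.1 gives a function $h$ on all of $U$. It is continuous, so $h=A$ on $R$.

The scalarizations of $h-A$ by elements of $(L')^*$ are finite convex functions that vanish on the cone $R$. By [11, Theorem 8.6],

$$(h-A)(u+r)\le_{L'}(h-A)(u)\qquad\forall u\in U,\ r\in R.\tag{6.2}$$

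Put $w(p)=(h-A)(-p,0)$ for $p\in\mathbb R^m$. By (6.2), $w$ is nondecreasing from the coordinatewise order to $\le_{L'}$. The inequalities $A_j\le_{L'}h$ give

$$p_jq_j\le_{L'}w(p).\tag{6.3}$$

Let $e_i$ be the $i$th unit vector and $t\ge0$. The points $(0,-te_i)$ and $(-t\tau(q_i),0)$ differ by an element of $R\cap-R$, so $h-A$ takes the same value at both. Since $h$ is monotone and $h(0)=0$,

$$w(t\tau(q_i))=h(0,-te_i)+tq_i\le_{L'}tq_i.\tag{6.4}$$

Now let $v\in D$, with $i$ as in (6.1). Then $\tau_i(v)\ge1-\delta$, and $\tau(v)\le(1+\delta)\tau(q_i)$ coordinatewise. By (6.3) and (6.4),
$$(1-\delta)q_i\le_{L'}w(\tau(v))\le_{L'}(1+\delta)q_i.$$
Comparison with (6.1) gives $|w(\tau(v))-v|\le c\delta$ on $D$, where $c>0$ depends only on $D$ and $L'$. We have obtained an approximate nonlinear factorization of the identity through an orthant, and it remains to linearize it.

Let $\mathcal N$ be the convex cone generated by the mappings $\langle v^*,\cdot\rangle q$ with $v^*\in L^*$ and $q\in-L'$. It is closed, since taking $v^*$ and $q$ in compact bases gives a compact generating set in a hyperplane that misses the origin.

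Mollify $w$ and $\tau$ to smooth functions $\tilde w$ and $\tilde\tau$, so finely that $F_\delta=\tilde w\circ\tilde\tau$ is within $2c\delta$ of the identity on $D$. Mollification preserves monotonicity, so $\partial_j\tilde w\in-L'$ and $\nabla\tilde\tau_j\in L^*$ everywhere. By the chain rule, $\nabla F_\delta(v)\in\mathcal N$ for all $v$. Fix a smooth probability density $\rho$ supported in $D$. Integration by parts gives

$$\int\nabla F_\delta(v)\rho(v)\,dv=I-\int(F_\delta(v)-v)\nabla\rho(v)^T\,dv.$$

The left side belongs to $\mathcal N$, and the right side tends to $I$ as $\delta\to0$. Thus $I\in\mathcal N$, which is $(\mathcal F)$. $\square$

The elements of $\mathcal N$ are known as entanglement breaking mappings between the two cones; see Aubrun and Müller-Hermes [1]. The computation of the threshold in the following corollary is standard in that setting.

**Corollary 6.2.** *Let $L_\alpha=\{(t,x)\in\mathbb R\times\mathbb R^d\mid|x|\le-\alpha t\}$, with $d\ge1$. For $L=L_1$ and $L'=L_\alpha$, $\alpha\ge1$, the conditions of Theorem 6.1 hold if and only if $\alpha\ge d$.*

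**Proof.** Condition $(\mathcal F)$ means that
$$(t,x)=\sum_ic_i(t+\langle a_i,x\rangle)(1,b_i)$$
identically, with $c_i\ge0$, $|a_i|\le1$ and $|b_i|\le\alpha$. Then $\sum_ic_i=1$, and taking the trace on $\mathbb R^d$ gives $d=\sum_ic_i\langle a_i,b_i\rangle\le\alpha$. Conversely, let $a_i$ run through the $2d$ signed unit vectors, and take $b_i=da_i$ and $c_i=1/(2d)$. $\square$

## 7. Functions on Hermitian matrices

Let $\mathcal H$ be the space of $n\times n$ complex Hermitian matrices, $n\ge2$, and let $P$ be its positive semidefinite cone. With our sign convention, convexity in the usual matrix order is $(-P)$-convexity. For $\theta\ge0$, define

$$P_\theta=\{Y\in\mathcal H\mid Y+\theta(\operatorname{tr}Y)I\in P\}.$$

The trace one section of $P_\theta$ is that of $P$, dilated about $I/n$ by the factor $1+n\theta$. For these cones, $(\mathcal F)$ amounts to the separability criterion for isotropic states in [5]. We include a direct argument.

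**Proposition 7.1.** *For $L=-P$ and $L'=-P_\theta$, the conditions of Theorem 6.1 hold if and only if $\theta\ge1$.*

**Proof.** Condition $(\mathcal F)$ means that
$$Y+\theta(\operatorname{tr}Y)I=\sum_i\operatorname{tr}(B_iY)C_i$$
for some $B_i,C_i\in P$. Such an identity extends to all complex $Y$. Evaluating it at the matrix units $E_{12}$, $E_{11}$ and $E_{22}$, we obtain

$$1=\sum_i(B_i)_{21}(C_i)_{12}\le\frac12\sum_i\bigl[(B_i)_{11}(C_i)_{22}+(B_i)_{22}(C_i)_{11}\bigr]=\theta.$$

Conversely, the uniform probability measure on the unit sphere of $\mathbb C^n$ satisfies
$$Y+(\operatorname{tr}Y)I=n(n+1)\int(\xi^*Y\xi)\,\xi\xi^*\,d\xi.$$
By Carathéodory's theorem, the integral can be replaced by a finite sum. For $\theta>1$, add the term $(\theta-1)(\operatorname{tr}Y)I$. $\square$

We turn to the inner functions of [10, Section 9], beginning with the matrix-valued ones.

**Proposition 7.2.** *Let $K=-P$, let $L$ be proper and nonsimplicial, and let $f$ be $K$-convex with a convex range $R$ having nonempty interior. Then $(\mathcal C)$ is reducible if and only if $\operatorname{cl}R-P\subset\operatorname{cl}R$. In particular, it is not reducible for $f(H)=H^{-1}$ on $\operatorname{int}P$, for $f(H)=H^2$ on $\mathcal H$, or for $f(C)=C^*C$ on $\mathbb C^{n\times n}$.*

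**Proof.** No extreme ray of $P$ is isolated, so a linear functional that is positive on one of them is positive on several. Condition (iv) of Theorem 5.2 therefore says that all regular inner normals are nonpositive on $P$. By [11, Theorem 18.8], this is the stated inclusion. In the three examples, $\operatorname{cl}R=P$. $\square$

In each of the three examples $K=K_f$, as is seen by restricting $f$ to the matrices $I+t\xi\xi^*$, $t\ge0$.

The eigenvalue function belongs to a class with a different behavior, in which the range is the polar of $K$.

**Proposition 7.3.** *Let $K$ be closed and pointed, let $f$ be $K$-convex with $R=K^*$, and let $L$ be proper and nonsimplicial. Then $(\mathcal C)$ is reducible if and only if any two distinct extreme rays of $K$ make an angle of at least $\pi/2$. In that case $g\circ\operatorname{proj}_{K^*}$ is an $L$-substitute for every admissible $g$.*

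**Proof.** The regular inner normals of $K^*$ span the exposed rays of $-K$, and each is positive on its own ray. Exposed rays are dense among extreme rays, by [11, Theorem 18.6] applied to a base. Thus (iv) of Theorem 5.2 is the angle condition.

When it holds, let $z=\pi(u)$ and $y=\operatorname{proj}_{K^*}(u)$. Then $u-y\in K$ and $\langle y,u-y\rangle=0$, so $u\le_Kz\le_Ky$. Hence
$$\langle y,z-y\rangle=\langle y,z-u\rangle\ge0\ge\langle z,z-y\rangle,$$
which gives $z=y$. Lemma 3.2 completes the proof. $\square$

The cones $K^*$ that occur here are the isotone projection cones of Isac and Németh [7]. For the eigenvalue function $\lambda$, the range is $K^*=\{u\mid u_1\ge\cdots\ge u_n\}$, and $K$ is generated by the vectors $e_{i+1}-e_i$, whose mutual inner products are nonpositive. Every $L$-convex permutation invariant $g:\mathbb R^n\to V$ is admissible by [10, Lemma 9.5]. All the resulting functions $g\circ\lambda$ can therefore be obtained from the classical monotone composition rule. By Proposition 7.2, the corresponding statement for admissible outer functions of the matrix inverse fails for every proper nonsimplicial $L$.
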